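# The Error Floor of Learned Filtered Back-Projection on Square Pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtered back-projection inverts the Radon transform, but in experiments its discrete version leaves an error even when the filter is learned from noise-free data. We determine how far learning can reduce this error for line integrals of $I\times I$ square pixels, with equispaced angles and the transposed matrix as back-projection. The training images are stationary, with a continuous positive power spectrum. As the resolution and the number of angles grow, no angle-dependent filter with bounded noise amplification gets below a positive error floor. We give a variational formula for the floor, which is sharp when the number of angles grows faster than $I$. In that regime, learned spectral regularization has no floor. The floor has exact order $d^4$ for a detector spacing of $d\le1$ pixels, and it exceeds 8% of the variance of white images at $d=1$. The bound on the amplification cannot be dropped: for a sufficiently fine, generically offset and zero-padded detector, $O(I^3)$ suitable angles admit a filter that reconstructs every pixel image exactly.

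**Keywords:** Inverse Problems, Computerized Tomography, Learned Filters, Aliasing, Lower Bounds

## 1 Introduction

In computerized tomography (CT), an image is computed from finitely many noisy line integrals

$$f^\delta=Au+\nu .\tag{1}$$

In the square pixel model, $u$ is constant on $N=I^2$ unit squares with centers in $X=\{-\frac{I-1}2,\dots,\frac{I-1}2\}^2$. The entry $Au(s,\theta)$ is its integral over the line $x\cdot\vec\theta=s$, where $\vec\theta=(\cos\theta,\sin\theta)$. Unless stated otherwise, the angles are $k\pi/K$ for $0\le k<K$. The positions $s$ are $L$ consecutive points of $S=d(\mathbb Z+\tau)$, with *detector spacing* $d$ and *offset* $\tau\in[0,1)$.

Write $e(t)=e^{2\pi it}$, and let $\mathcal Ff(r,\theta)=d\sum_sf(s,\theta)e(-rs)$ be the discrete Fourier transform, with $r\in\frac1{Ld}\mathbb Z$ taken modulo $1/d$. The *filtered back-projection* (FBP) with a real filter $\rho(r,\theta)$ is

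$$R(f;\rho)=\frac{\pi d}{K}\,A^T\mathcal F^{-1}(\rho\cdot\mathcal Ff).\tag{2}$$

Kabri et al. [1] learn $\rho$ by minimizing the mean squared error. They compare (2) with *spectral regularization*, which learns a function of the singular values of $A$. In their continuous theory, neither method has an error on noise-free data outside the null space. In their experiments, with $I=64$, $K=256$ and $d\approx1$, the noise-free error is $6.5\cdot10^{-12}$ for the optimal spectral coefficients but $6.2\cdot10^{-4}$ for the learned FBP. They attribute the gap to discretization, and they leave the analysis of this error and of its effect on the filters open.

We carry out this analysis for stationary training images with a continuous positive power spectrum, and obtain three results.

1. Detector aliasing enters the learning problem as an additional noise variance, which stays when $\nu$ vanishes. As $I,K\to\infty$, this gives an error floor for all filters with bounded noise amplification. For $K/I\to\infty$ the bound is sharp, and we identify the limit of the learned filters at each positive noise level (Theorem 3).
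2. The floor is positive for every $d$, and it has exact order $d^4$ for $d\le1$ (Theorem 5). It is a limitation of the form (2), since spectral regularization has no floor when $K/I\to\infty$ (Proposition 6).
3. Unstable filters can break the floor. For small $d$, generic $\tau$ and enough zero padding, $O(I^3/d)$ suitable angles allow $u\mapsto R(Au;\rho)$ to be any symmetric matrix, including the identity (Theorem 8).

As in the experiments of [1], the matrix $A$ both generates the data and is used for reconstruction.

## 2 Related Work

The spectral model of [1] was extended to other training paradigms in [2], and convergence rates were proved in [3]. These results concern filters in the singular basis of the forward operator.

FBP filters adapted to square pixels go back to Guédon and Bizais [4], who already use angle-dependent filters and oversampled detectors. Filters have since been fitted to the discrete operator by least squares [5, 6] and by training [7]. Beckmann and Nickel [8] derive optimized filters for discrete data from an upper bound on the error. Fathi, Skorikov and van Leeuwen [9] analyze learned reconstructions $A^TH$ with an unrestricted matrix $H$. They note that restricting $H$ to filters causes a further approximation error, which is the error studied here. We know of no earlier sharp lower bound for it.

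Rieder and Schneck [10] prove optimal convergence rates of discrete FBP for a fixed, sufficiently smooth function under grid refinement. There is no conflict with our floor, which concerns detail at the scale of the pixels.

Treating aliasing as an additive error by Poisson summation is classical in sampling theory. Stefanov [11] showed that aliasing artifacts of the Radon transform are described by Fourier integral operators that displace both frequency and position. The geometry behind our aliasing weights is his, although our proofs do not use that calculus. The additional difficulty here is that a learned filter may depend on $I$ and oscillate between neighboring grid points. We handle this by duality.

Exact inversion formulas exist for other discrete Radon transforms, such as the periodic transform [12] and the approximate discrete Radon transform [13]. Theorem 8 concerns ordinary line integrals, one detector grid for all angles, and a single convolution per angle. It can be viewed as a frame scaling result [14] with weights of both signs.

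## 3 Supervised Learning of Discrete Filters

In this section we express the expected error of (2) through the aliases of each detector frequency and compute its optimal value for large $I$.

### 3.1 Aliasing as Noise

Let $\Omega=[-\frac12,\frac12]^2$, $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ and $\langle m\rangle=1+|m|$. Put $e_\xi=(e(\xi\cdot x))_{x\in X}$ and

$$V[\psi]=\int_{\mathbb T^2}\psi(\xi)\,e_\xi e_\xi^*\,d\xi .$$

Then $V[1]=\mathrm{Id}$ and $\|V[\psi]\|_{\rm op}\le\sup|\psi|$. The following assumption holds throughout.

**Assumption 1.** The images satisfy $\mathbb E\,uu^T=V[\Pi]$, with $\Pi$ continuous, even and positive. The noise is centered, independent of $u$, and has covariance $\delta^2\mathrm{Id}$. The detector contains $S\cap[-I/\sqrt2,I/\sqrt2]$, and $Ld\ge c_0I$ for some $c_0>\sqrt2$. The quantities $\Pi,d,\tau,c_0$ do not depend on $I$.

We measure noise by $\varepsilon^2=\pi d\,\delta^2/K$, the variance times the area of a sinogram cell. A ray along a pixel edge is shared equally between the adjacent pixels.

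Let $Z=[-\frac1{2d},\frac1{2d})\times[0,\pi)$, with points $z=(r,\theta)$. Let $\lambda_I$ give mass $\pi/(KLd)$ to each grid point of $Z$. We identify grid functions with step functions on cells of this area. Define $a_z\in\mathbb C^N$ by $\mathcal FAu(z)=a_z^*u$. Then

$$R(f;\rho)=\int\rho\,\mathcal Ff\,a_z\,d\lambda_I,\qquad R(Au;\rho)=T_\rho u,\qquad T_\rho=\int\rho\,a_za_z^*\,d\lambda_I .$$

For matrices we use the inner product $\langle U,W\rangle=N^{-1}\operatorname{tr}(UV[\Pi]W^*)$ and its norm. The Fourier coefficients of the noise are uncorrelated, so the error per pixel is

$$J_I(\rho):=\frac{\mathbb E\|u-R(f^\delta;\rho)\|^2}{N}=\|\mathrm{Id}-T_\rho\|^2+\varepsilon^2\int\rho^2\beta_I\,d\lambda_I,\qquad\beta_I(z)=\frac{\|a_z\|^2}{N}.\tag{3}$$

We call the last integral the *noise amplification* of $\rho$ and write $E_I=\min_\rho J_I(\rho)$. The functions $\beta_I$ are uniformly bounded, because each pixel meets at most $1+\sqrt2/d$ rays per angle. Replacing $\rho$ by its even part in $r$ takes the real part of the reconstruction, so optimal filters can be chosen even.

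Let $b(\xi)=\operatorname{sinc}\xi_1\operatorname{sinc}\xi_2$, where $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. This is the Fourier transform of a pixel. For $m\in\mathbb Z$ put

$$r_m=r+m/d,\qquad\omega_m=r_m\vec\theta,\qquad b_m=b(\omega_m).$$

Away from the coordinate axes, $b_m=O(\langle m\rangle^{-2})$ locally uniformly in $z$, and Poisson summation gives

$$a_z=\sum_me(-m\tau)\,b_me_{\omega_m},\qquad a_za_z^*=\sum_{m,n}b_mb_nG_{mn},\qquad G_{mn}=e((n-m)\tau)\,e_{\omega_m}e_{\omega_n}^*.\tag{4}$$

The terms with $m\ne n$ displace image content, partly out of the image. This is accounted for by the areas

$$\Lambda_{mn}=\big|\{(s,t)\in\mathbb R^2:\ s\vec\theta+tr_n\vec\theta^\perp\in\Omega,\ \ s\vec\theta+tr_m\vec\theta^\perp\in\Omega\}\big|.\tag{5}$$

Replacing $\Omega$ by its inscribed disc, or dropping one of the two conditions, shows that

$$\frac{\pi}{4\max(|r_m|,|r_n|)}\le\Lambda_{mn}\le\frac1{\max(|r_m|,|r_n|)}.\tag{6}$$

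We define the noise weight $\beta$ and the *aliasing variance* $w$ by

$$\beta=\sum_mb_m^2,\qquad w=\sum_{m\ne n}b_m^2b_n^2\,\Pi(\omega_n)\,\Lambda_{mn}.\tag{7}$$

Since $b(\xi)^2\le\min(1,|\xi|^{-2})$, the weight $\beta$ is bounded and $w\le C\beta$. Both are positive almost everywhere.

The terms with $m=n$ produce a convolution. Almost every $\zeta\in\mathbb R^2$ equals $\omega_m(z)$ for a unique pair $(m,z)$, and we then write $\rho(\zeta)=\rho(z)$. The symbol of the convolution is

$$B\rho(\xi)=\sum_{\zeta\in\xi+\mathbb Z^2}\frac{b(\zeta)^2\rho(\zeta)}{|\zeta|},\qquad\text{so that}\qquad\int_{\mathbb T^2}\psi\,B\rho=\int_Z\rho\sum_mb_m^2\,\psi(\omega_m)\,dz .\tag{8}$$

In particular, $B$ maps $L^2(\beta\,dz)$ boundedly into $L^1(\mathbb T^2)$. Let $B_{\mathcal S}$ keep only the terms with $\zeta$ in a set $\mathcal S$. The identity $\sum_{\zeta\in\xi+\mathbb Z^2}b(\zeta)^2=1$ and Cauchy–Schwarz give

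$$\|B_{\mathcal S}\rho\|_{L^2}^2\le\int_Z\rho^2\sum_{m:\,\omega_m\in\mathcal S}\frac{b_m^2}{|r_m|}\,dz.\tag{9}$$

For $\varepsilon\ge0$, the limiting learning problem is

$$J_\varepsilon(\rho)=\int_{\mathbb T^2}\Pi\,(1-B\rho)^2\,d\xi+\int_Z(w+\varepsilon^2\beta)\,\rho^2\,dz,\qquad E(\varepsilon)=\inf_{\rho\in L^2(\beta\,dz)}J_\varepsilon(\rho).\tag{10}$$

Clearly $E(\varepsilon)$ decreases to $E(0)$ as $\varepsilon\to0$. We call $E(0)$ the *error floor*.

### 3.2 Asymptotic Orthogonality of the Aliases

We use three elementary estimates. Let $U$ be a bounded interval at positive distance from $0$. Every $\mathbb Z^2$-periodic function $g\ge0$ satisfies

$$\int_U\int_0^\pi g(r\vec\theta)\,d\theta\,dr\le C\int_{\mathbb T^2}g.\tag{11}$$

Here $C$ depends only on an upper bound for the length of $U$ and a lower bound for its distance from $0$. Indeed, an annulus of inner radius $t$ and bounded width meets $O(1+t)$ unit squares, and the polar Jacobian on it is at least $t$.

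Next let $\hat f(\xi)=\sum_xf_xe(\xi\cdot x)$, where $f$ is supported on the points $|x|\le R_0$ of a translate of $\mathbb Z^2$. By (11) and Parseval's identity, the norms in $L^2(U\times[0,\pi])$ obey

$$\|\hat f(r\vec\theta)\|\le C\|f\|,\qquad\|\partial_\theta\hat f(r\vec\theta)\|\le CR_0\sup_U|r|\;\|f\|.\tag{12}$$

Finally, split an interval into pieces of length $h$ and choose one point $\theta_i$ in each. Then

$$\Big|h\sum_iF(\theta_i)-\int F\Big|\le h\int|F'|.\tag{13}$$

Let $Z^\circ=\{0<|r|<\frac1{2d},\ 0<\theta<\pi,\ \theta\ne\frac\pi2\}$. A *test array* is a family of real smooth functions $\gamma_{mn}$, supported in a common compact subset of $Z^\circ$, such that

$$|\partial_r^j\gamma_{mn}|\le C\langle m\rangle^{-2}\langle n\rangle^{-2}\qquad(0\le j\le3).$$

For real $\gamma\in C_c^\infty(Z^\circ)$, the functions $\gamma b_mb_n$ form a test array.

**Lemma 1.** *If $K/I\to\infty$, then for every test array*

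$$\Big\|\sum_{m,n}\int\gamma_{mn}G_{mn}\,(d\lambda_I-dz)\Big\|_{\rm op}\to0.$$

*Proof.* The $(x,y)$ entry of $G_{mn}$ depends on $r$ only through $e(r\vec\theta\cdot(x-y))$. We have $|x-y|\le\sqrt2I$ and $Ld\ge c_0I$. By Poisson summation, replacing the sum over $r$ by the integral therefore changes each entry by $O(I^{-3}\langle m\rangle^{-2}\langle n\rangle^{-2})$. The total change in operator norm is $O(1/I)$.

For the sum over $\theta$, test the $(m,n)$ term against two unit vectors. The integrand has the form $\gamma_{mn}\,\hat g(\omega_m)\overline{\hat f(\omega_n)}$. By (12) and (13), the quadrature error is $O(I/K)$ for fixed $m,n$. For $K\ge I$, the same estimates applied to $|\hat f|^2$ and $|\hat g|^2$ bound both the sum and the integral by $C\langle m\rangle^{-3/2}\langle n\rangle^{-3/2}$. Dominated convergence in $(m,n)$ completes the proof. ∎

For use in Section 4.2, the next lemma allows the error to be measured on $\Omega'=\{x\in\Omega:|x_1|\ge2\eta\}$, where $0\le\eta<\frac14$. A primed inner product or norm uses only the matrix rows with $x/I\in\Omega'$. The area $\Lambda'_{mn}$ is (5) with the first $\Omega$ replaced by $\Omega'$. For $\eta=0$ the primes have no effect.

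**Lemma 2.** *For a real function $\phi\in C(\mathbb T^2)$ and a test array, let*

$$W=V[\phi]-\sum_{m\ne n}\int_Z\gamma_{mn}G_{mn}\,dz.$$

*Then $\|W\|_{\rm op}$ is bounded uniformly in $I$. For almost every $z$ and every sequence $z_I\to z$,*

$$\langle W,G_{mn}(z_I)\rangle'\to\begin{cases}|\Omega'|\,(\Pi\phi)(\omega_m),&m=n,\\-\gamma_{mn}\,\Pi(\omega_n)\,\Lambda'_{mn},&m\ne n.\end{cases}$$

*Moreover, for real $\psi\in C(\mathbb T^2)$,*

$$\langle W,V[\psi]\rangle'\to|\Omega'|\int\Pi\phi\psi,\qquad\|W\|'^2\to|\Omega'|\int\Pi\phi^2+\sum_{m\ne n}\int_Z\gamma_{mn}^2\,\Pi(\omega_n)\,\Lambda'_{mn}\,dz.$$

*Proof.* The operator bound follows from (12) and Cauchy–Schwarz. It implies $|\langle W,G_{mn}(z)\rangle'|\le C$. Expanding $V[\psi]$ and $W$ into rank-one matrices, we obtain the last two limits from the pointwise limits by dominated convergence.

For the pointwise limits, let $D(\xi)=\sum_{x\in X}e(\xi\cdot x)$, and let $D'$ be the same sum over $x/I\in\Omega'$. Each is a sum of at most two products of geometric sums. Hence $D'/N\to0$ locally uniformly off $\mathbb Z^2$, and

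$$\frac1N\int_{\mathbb T^2}|D'|^2\le1,\qquad\frac1N\int_{\operatorname{dist}(\xi,\mathbb Z^2)\ge t/I}|D'|^2\le\frac Ct .\tag{14}$$

The same holds for $D$. By Bessel's inequality and (14), every continuous $\psi$ satisfies

$$\|V[\psi]e_\xi-\psi(\xi)e_\xi\|^2\le\int_{\mathbb T^2}|\psi(\xi')-\psi(\xi)|^2\,|D(\xi-\xi')|^2\,d\xi'=o(N)$$

uniformly in $\xi$. We may thus replace $V[\Pi]$ by the scalar $\Pi(\omega_n)$ in the inner product. Likewise, $V[\phi]$ contributes

$$e((m-n)\tau)\,(\Pi\phi)(\omega_n)\,D'(\omega_n-\omega_m)/N+o(1).$$

For $m=n$ this has the stated limit. For $m\ne n$ it tends to zero whenever $\vec\theta$ has irrational slope.

The term of $W$ with index $(j,k)$, $j\ne k$, contributes $-\Pi(\omega_n)$ times

$$\frac1N\int\gamma_{jk}(z')\,D'\big(\omega_j(z')-\omega_m(z_I)\big)\,D\big(\omega_n(z_I)-\omega_k(z')\big)\,dz',\tag{15}$$

up to a phase that equals $1$ when $(j,k)=(m,n)$. By (11), (14) and Cauchy–Schwarz, (15) is $O(\langle j\rangle^{-2}\langle k\rangle^{-2})$, so we may pass to the limit term by term. The same estimates show that a compact set of points $z'$ contributes $o(1)$ unless it contains a solution of

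$$\omega_j(z')\equiv\omega_m(z),\qquad\omega_k(z')\equiv\omega_n(z)\pmod{\mathbb Z^2}.$$

A solution satisfies $(j-k)\vec\theta'-(m-n)\vec\theta=d\,v$ for some $v\in\mathbb Z^2$. There are three cases.

- If $m=n$, then $\vec\theta'$ is a lattice direction, so $\omega_m(z)$ lies on one of countably many lines.
- If $m\ne n$ and $v\ne0$, then $|(m-n)\vec\theta+d\,v|=|j-k|$. This holds for at most two angles $\theta$.
- If $m\ne n$ and $v=0$, then $\theta'=\theta$ and $j-k=m-n$. For irrational slope the congruences are equalities, so $z'=z$ and $(j,k)=(m,n)$.

Outside a null set of $z$, only $(j,k)=(m,n)$ and a small neighborhood of $z$ remain. There $\omega_n$ is bi-Lipschitz into $\mathbb T^2$. By (14), the part of this neighborhood with $|z'-z_I|\ge t/I$ contributes $O(t^{-1/2})$.

On the rest, substitute $z'=z_I+(p,q)/I$. The Riemann sums $D'(\xi/I)/N$ converge locally uniformly to the Fourier transform of $1_{\Omega'}$, which is real and even. Letting $I\to\infty$ and then $t\to\infty$, we find that (15) tends to

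$$\gamma_{mn}(z)\int_{\mathbb R^2}\widehat{1_{\Omega'}}(p\vec\theta+qr_m\vec\theta^\perp)\;\widehat{1_\Omega}(p\vec\theta+qr_n\vec\theta^\perp)\,dp\,dq .$$

By Plancherel's theorem, the integral equals

$$\frac1{|r_mr_n|}\,\big|\{(s,t):s\vec\theta+\tfrac t{r_m}\vec\theta^\perp\in\Omega',\ s\vec\theta+\tfrac t{r_n}\vec\theta^\perp\in\Omega\}\big|=\Lambda'_{mn}.\qquad∎$$

### 3.3 Convergence of the Optimal Error

**Theorem 3.** *Let Assumption 1 hold, and let $I,K\to\infty$.*

*(a) For fixed $\varepsilon>0$, we have $\liminf E_I\ge E(\varepsilon)\ge E(0)$.*

*(b) If $\varepsilon>0$ is fixed and $K/I\to\infty$, then $E_I\to E(\varepsilon)$. The functional $J_\varepsilon$ has a unique minimizer $\bar\rho$, and minimizers $\bar\rho_I$ of $J_I$ satisfy $\sqrt{\beta_I}\,\bar\rho_I\to\sqrt\beta\,\bar\rho$ in $L^2(Z)$.*

*(c) On noise-free data, any filters $\rho_I$ with bounded noise amplification satisfy*

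$$\liminf N^{-1}\,\mathbb E\|u-R(Au;\rho_I)\|^2\ge E(0).$$

*Proof.* (a) Take $W$ from Lemma 2 with $\gamma_{mn}=\gamma b_mb_n$, and put

$$Q_I(z)=\langle W,a_za_z^*\rangle,\qquad q_\phi=\sum_mb_m^2\,(\Pi\phi)(\omega_m),\qquad\Delta=w+\varepsilon^2\beta.$$

By (4) and Lemma 2, for almost every $z$ and all $z_I\to z$,

$$Q_I(z_I)\to q_\phi-\gamma w,\qquad\beta_I(z_I)\to\beta.$$

The second limit is the case $\Pi=\phi=1$, $\gamma=0$ of the first. The operator bound on $W$ gives $|Q_I|\le C\beta_I$.

Insert $\|\mathrm{Id}-T_\rho\|^2\ge2\operatorname{Re}\langle W,\mathrm{Id}-T_\rho\rangle-\|W\|^2$ into (3), and minimize over each value of $\rho$ separately. This yields

$$E_I\ge2\operatorname{Re}\langle W,\mathrm{Id}\rangle-\|W\|^2-\int\frac{|Q_I|^2}{\varepsilon^2\beta_I}\,d\lambda_I,$$

with $0/0=0$. The right side no longer involves the filter, and its integrand is uniformly bounded. By Lemma 2 and dominated convergence, it tends to

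$$\int\Pi\,(2\phi-\phi^2)-\int_Z\Big(\gamma^2w+\frac{(q_\phi-\gamma w)^2}{\varepsilon^2\beta}\Big)dz .$$

Let $\gamma$ tend to the bounded function $q_\phi/\Delta$ in $L^2(Z)$. Since $w+|q_\phi|\le C\beta\le C'$, we obtain

$$\liminf E_I\ge\int\Pi\,(2\phi-\phi^2)-\int_Z\frac{q_\phi^2}{\Delta}\,dz.\tag{16}$$

In the Hilbert space $L^2(\Pi\,d\xi)\oplus L^2(\Delta\,dz)$, consider the vectors $v_\phi=(\phi,-q_\phi/\Delta)$. By (8), their orthogonal complement is the graph $\{(B\rho,\rho):B\rho\in L^2\}$. The right side of (16) equals $2\langle(1,0),v_\phi\rangle-\|v_\phi\|^2$. Its supremum over $\phi$ is therefore the squared distance from $(1,0)$ to the graph, which is $E(\varepsilon)$. This proves (a). Since the graph is closed, it also shows that $\bar\rho$ exists and is unique.

(b) Let $\rho\in C_c^\infty(Z^\circ)$. The series for $B\rho$ converges uniformly, so $B\rho$ is continuous. By (4), (8) and Lemma 1, the matrix $\mathrm{Id}-T_\rho$ differs by $o(1)$ in operator norm from $W$ with $\phi=1-B\rho$ and $\gamma_{mn}=\rho b_mb_n$. Lemma 2 then gives $J_I(\rho)\to J_\varepsilon(\rho)$.

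By (9), $J_\varepsilon$ is continuous on $L^2(\beta|r|^{-1}dz)$, and $C_c^\infty(Z^\circ)$ is dense in this space. The minimizer $\bar\rho$ belongs to it. Indeed, for small $t>0$ the terms of $B\bar\rho$ with $|\zeta|\ge t$ sum to an $L^2$ function by (9). The single remaining term $b^2\bar\rho/|\zeta|$ must then be in $L^2$ as well, which means $\int_{|r|<t}\bar\rho^2|r|^{-1}dz<\infty$. Hence $\limsup E_I\le E(\varepsilon)$.

Finally, $J_I$ is quadratic, so for $\rho\in C_c^\infty(Z^\circ)$

$$\varepsilon^2\int(\rho-\bar\rho_I)^2\beta_I\,d\lambda_I\le J_I(\rho)-E_I\to J_\varepsilon(\rho)-E(\varepsilon).$$

Also $\sqrt{\beta_I}\,\rho\to\sqrt\beta\,\rho$ in $L^2(Z)$. Letting $\rho\to\bar\rho$ proves the convergence of the filters.

(c) Suppose the amplification is at most $M$. By (3) and (a), the lower limit is at least $E(\varepsilon)-M\varepsilon^2$ for every $\varepsilon>0$. Now let $\varepsilon\to0$. ∎

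**Remark 1.** In the continuous theory of [1], the optimal filter is a ramp damped by the noise variance. Formula (10) shows two changes in the discrete setting. The operator $B$ couples frequencies that the pixel grid identifies, and the noise variance is increased by $w$. Thus part of the damping remains as the noise vanishes.

**Remark 2.** The lower bounds (a) and (c) also hold whenever $\mathbb E\,uu^T\succeq V[\Pi]$, for example after adding a mean image to centered training data.

## 4 Size and Origin of the Error Floor

We now estimate $E(0)$ and then show that the data themselves do not force it.

### 4.1 Dependence on the Detector Spacing

In this subsection, $\lesssim$ and $\asymp$ hide absolute constants. A filter could try to avoid aliasing by using frequencies whose aliases fall on zeros of $b$. The following lemma limits this possibility. Write

$$p_m:=b_m^2=\frac{t_m^2}{\pi^4r_m^4\cos^2\theta\sin^2\theta},\qquad t_m=\sin(\pi r_m\cos\theta)\sin(\pi r_m\sin\theta).$$

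**Lemma 4.** *For all real $x,y,\alpha,\alpha'$ there is $j\in\{2,3,4\}$ with*

$$|\sin\pi(x+j\alpha)\,\sin\pi(y+j\alpha')|\ge\tfrac1{49}\,|\sin\pi x|\,\max\big(|\sin\pi y|,|\sin2\pi\alpha'|\big).$$

*Proof.* Take distinct $j,j'\in\{2,3,4\}$. Then $x$ is an integer combination of $x+j\alpha$ and $x+j'\alpha$, with coefficients of total modulus at most $7$. The same holds for $y$ and for $2\alpha'$ in terms of $y+j\alpha'$ and $y+j'\alpha'$.

The function $|\sin\pi\,\cdot|$ is subadditive. So the first factor is at least $\frac17|\sin\pi x|$ for two of the three indices, and the second is at least $\frac17$ of the maximum for two of them. Some index has both properties. ∎

**Theorem 5.** *Under Assumption 1, $E(0)>0$ for every $d>0$. There are absolute constants $c,C>0$ such that*

$$c\,d^4\min\Pi\le E(0)\le C\,d^4\max\Pi\qquad(0<d\le1).$$

*For $d=1$,*

$$E(0)\ge\frac{4-\pi}{4+2\pi}\min\Pi>0.083\min\Pi.$$

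*Proof.* The functional $J_0$ is monotone and homogeneous in $\Pi$, so we assume $\Pi=1$. Split $B=B_0+B_1$, where $B_0$ keeps the terms with $|\zeta|<\frac1{2d}$.

*Step 1: the high frequencies.* Let $P=\sum_{m\ne0}p_m$. For almost every $z$ we can define

$$M=|t_1|^{-2/3}\ge1,\qquad H=\sum_{0<|m|\le M}p_m .$$

For $m\ne0$ we have $|r_m|\asymp|m|/d$. Also $\sum_{|m|>M}m^{-4}\lesssim t_1^2$. Hence $\sum_{|m|>M}p_m\lesssim p_1$, and so $P\lesssim H$.

For $m\ne0$, Lemma 4 provides $n=m+j\operatorname{sgn}m$ with $j\in\{2,3,4\}$ and $p_n\gtrsim p_m$. For $0<|m|\le M$ it follows that

$$\sum_{n\ne m,\ |n|\le M+4}p_n\gtrsim\max(H-p_m,\,p_m)\gtrsim H.$$

By (6), $w\gtrsim dH^2/M$. Therefore $P^2/w\lesssim d^{-1}|t_1|^{-2/3}$.

The point $\zeta=\omega_1(z)$ ranges over a half annulus that meets $O((1+1/d)^2)$ unit squares, and the Jacobian of $\omega_1$ is at least $\frac1{2d}$. The function $|\sin\pi\zeta_1\sin\pi\zeta_2|^{-2/3}$ is integrable on $\mathbb T^2$. Thus $\int_ZP^2/w\lesssim(1+1/d)^2$, and Cauchy–Schwarz gives

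$$\|B_1\rho\|_{L^1}\le\int_Z|\rho|P\,dz\lesssim(1+1/d)\,J_0(\rho)^{1/2}.\tag{17}$$

*Step 2: the low frequencies.* In Steps 2 and 3, sums over $\zeta$ run over $\zeta\in\xi+\mathbb Z^2$ with $|\zeta|<\frac1{2d}$. By Cauchy–Schwarz,

$$|B_0\rho(\xi)|^2\le\Gamma(\xi)\sum_\zeta\frac{\rho^2w}{|\zeta|},\qquad\Gamma(\xi)=\sum_\zeta\frac{p_0^2}{w|\zeta|}.$$

The sum multiplying $\Gamma$ has integral $\int_Z\rho^2w\le J_0(\rho)$ over $\mathbb T^2$. By (6), $w\gtrsim d\,p_0\max(p_2,p_3,p_4)$. Lemma 4 now yields

$$\Gamma(\xi)\lesssim d^{-5}\sum_\zeta|\zeta|^{-5}\min\Big(1,\frac{\sin^2\pi\xi_2}{\sin^22\pi\chi(\zeta)}\Big),\qquad\chi(\zeta)=\frac{\zeta_2}{d|\zeta|}.\tag{18}$$

Suppose $\Gamma\le\Gamma_0$ on a set $U$. Integrating $1\le|1-B\rho|+|B_0\rho|+|B_1\rho|$ over $U$ and using (17) gives

$$|U|\lesssim\Big(\sqrt{|U|}+\sqrt{\Gamma_0|U|}+1+1/d\Big)J_0(\rho)^{1/2}.\tag{19}$$

On $U=[\frac14,\frac12]^2$ we have $\Gamma\lesssim d^{-5}$. This proves $E(0)>0$ for all $d$.

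*Step 3: the sharp lower bound.* Let $d\le1$ and $\Sigma=[\frac14,\frac12]\times[\frac d{32},\frac d{16}]$. On $\Sigma$, (18) gives $\Gamma\lesssim d^{-3}Y$, where

$$Y=\sum_\zeta|\zeta|^{-5}\,|\sin2\pi\chi(\zeta)|^{-2}.$$

We bound the mean of $Y^{4/9}$ over $\Sigma$. Write $\zeta=\xi+k$.

If $k_2=0$, then $\frac1{32|\zeta|}\le\chi\le\frac14$. These terms are $O(|\zeta|^{-3})$, so their sum is bounded.

If $k_2\ne0$, put $n_k=\langle k_1\rangle|k_2|\lesssim|k|^2$. On $\Sigma$, the function $\chi(\xi+k)$ is monotone in $\xi_1$, with derivative of modulus

$$\frac{|\zeta_1\zeta_2|}{d|\zeta|^3}\asymp\mu_k:=\frac{n_k}{d|k|^3}.$$

Only indices $|k|\lesssim1/d$ occur, so $\mu_k\gtrsim n_k/|k|^2$. By a change of variables, the mean of $|\sin2\pi\chi|^{-8/9}$ is at most a constant times $1+\mu_k^{-8/9}\lesssim(|k|^2/n_k)^{8/9}$. Subadditivity of the power $4/9$ gives

$$\frac1{|\Sigma|}\int_\Sigma Y^{4/9}\lesssim1+\sum_{k_2\ne0}|k|^{-4/9}n_k^{-8/9}\lesssim1+\sum_{k_2\ne0}n_k^{-10/9}\lesssim1.$$

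By Markov's inequality, $\Gamma\lesssim d^{-3}$ on a subset $U\subset\Sigma$ with $|U|\asymp d$. Then (19) gives $J_0(\rho)\gtrsim d^4$.

*Step 4: the upper bound.* Since $J_0(0)=1$, we may assume $d\le\frac12$. Take $\rho=|r|/p_0$ if $r\vec\theta\in\Omega$, and $\rho=0$ otherwise. Then $0\le\rho\lesssim1$ and $B_0\rho=1$.

For $|\zeta_1|\ge|\zeta_2|$ we have $b(\zeta)^2\lesssim|\zeta|^{-2}\operatorname{sinc}^2\zeta_2$, and symmetrically for $|\zeta_2|\ge|\zeta_1|$. For $t\ge1$ this implies

$$\int_0^\pi b(t\vec\theta)^2\,d\theta\lesssim t^{-3},\qquad\sum_{\zeta\in\xi+\mathbb Z^2,\ ||\zeta|-t|\le1}b(\zeta)^2\lesssim t^{-2}.$$

For the second bound, note that in the sector $|\zeta_1|\ge|\zeta_2|$ the annulus contains $O(1)$ lattice points for each value of $\zeta_2$.

By (6), $w\le2\beta\sum_{m\ne0}p_m/|r_m|$, and $\beta\lesssim1$. The first bound gives $\int\rho^2w\lesssim\sum_{m\ge1}(d/m)^4$. The second gives $|B_1\rho|\lesssim\sum_{m\ge1}(d/m)^3$. Hence $J_0(\rho)\lesssim d^4$.

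*Step 5: one ray per pixel.* Let $d=1$. The product formula for the sine shows that $b(\xi)\ge\operatorname{sinc}|\xi|\ge2/\pi$ for $|\xi|\le\frac12$. Keeping only the pairs $(0,m)$ and $(m,0)$ in (7), we get

$$w\ge2\cdot\frac4{\pi^2}\cdot\frac\pi4\sum_{m\ne0}\frac{p_m}{|r_m|}.$$

By (9), $\int\rho^2w\ge\frac2\pi\|B_1\rho\|_{L^2}^2$. On the corners $\{\xi\in\Omega:|\xi|>\frac12\}$ we have $B_0\rho=0$. They have area $1-\frac\pi4$, so

$$J_0(\rho)\ge\Big(1-\frac\pi4\Big)\min_{t\in\mathbb R}\Big((1-t)^2+\frac2\pi t^2\Big)=\frac{4-\pi}{4+2\pi}.\qquad∎$$

### 4.2 Comparison with Spectral Regularization

Let $(\sigma_n,u_n,v_n)$ be a singular system of $A$. Let $E_I^{\rm SVD}$ be the smallest error per pixel among the reconstructions $\sum_ng(\sigma_n)\langle f^\delta,v_n\rangle u_n$.

**Proposition 6.** *Under Assumption 1, for every $d>0$ and $K/I\to\infty$,*

$$\lim_{\varepsilon\to0}\limsup_{I\to\infty}E_I^{\rm SVD}=0.$$

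*Proof.* Replacing $\Pi$ by $\max\Pi$ does not decrease the error of any linear method. For constant $\Pi$, the best linear method is Tikhonov regularization, which is spectral. After scaling, it suffices to construct some accurate linear method for $\Pi=1$.

Fix $0<\eta<\frac14$. Choose a smooth periodic function $0\le\psi\le1$ that vanishes near the lines $\xi_1\in\mathbb Z$ and $\xi_2\in\mathbb Z$ and has $\int(1-\psi)^2\le\eta$. For large $M$, the sector

$$\{t\vec\theta:\ M\le t\le2M,\ \ \eta/2\le\theta-\pi/2\le\eta\}$$

contains $n_M\ge c_\eta M^2$ unit squares of the grid $\mathbb Z^2$. Put $g=\psi/(n_Mb)$ on these squares and $g=0$ elsewhere. On the support of $g$ we have $|b|\ge c_\eta M^{-2}$. Hence $g$ is smooth and $\int g^2\le C_\eta M^2$.

Let $h_m=\kappa(r)\,|r_m|\,g(\omega_m)$, where $0\le\kappa\le1$ is smooth with compact support in $0<|r|<\frac1{2d}$. On the pixels with $x/I\in\Omega'$, reconstruct by

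$$f\mapsto\sum_me(-m\tau)\int h_m\,\mathcal Ff\,e_{\omega_m}\,d\lambda_I.$$

On the other pixels return zero, at a limiting cost of $4\eta$.

On clean data the displayed map equals $\sum_{m,n}\int h_mb_nG_{mn}\,d\lambda_I$. By Lemma 1 we may replace $\lambda_I$ by $dz$. The terms with $m=n$ then sum to $V[\tilde\psi]$ with $\tilde\psi$ continuous, and $\tilde\psi\to\psi$ in $L^2$ as $\kappa\uparrow1$. Choose $\kappa$ with $\int(1-\tilde\psi)^2\le2\eta$.

For angles in the sector, $|x\cdot\vec\theta^\perp|\ge\eta$ on $\Omega'$, while $|x\cdot\vec\theta^\perp|\le1$ on $\Omega$. Thus $\Lambda'_{mn}=0$ unless $|r_n|\ge\eta|r_m|$. In the sector we also have $b_n^2\le C_\eta r_n^{-4}$. With $\Lambda'_{mn}\le1/|r_m|$ this gives

$$\sum_{m\ne n}\int h_m^2b_n^2\Lambda'_{mn}\,dz\le C_{\eta,d}\,M^{-3}\int g^2\le C'_{\eta,d}/M.$$

By Lemma 2, the upper limit of the noise-free error is at most $6\eta+C'_{\eta,d}/M$. Only finitely many $h_m$ are nonzero, so the noise adds at most $C_{\eta,d,M}\,\varepsilon^2$. Let $\varepsilon\to0$, then $M\to\infty$, then $\eta\to0$. ∎

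## 5 Exact Inversion by Unstable Filters

In this section we show that Theorem 3(c) fails without the bound on the noise amplification. The projections have a kink, as functions of the angle, whenever a ray crosses a pixel vertex. Differences between very close angles can isolate a single such crossing.

Let $y_r$ be the piecewise linear interpolant of $t\mapsto e(rt)$ with nodes in $S$. Let $y_r^0$ be the interpolant with nodes in $d\mathbb Z$. Poisson summation gives

$$y_r^0(t)=\sum_m\operatorname{sinc}^2(rd+m)\,e(r_mt).\tag{20}$$

**Lemma 7.** *There is an absolute constant $0<d_0\le\frac1{20}$ with the following property. Let $d\le d_0$ and $R_0\ge\frac12$, and let $f:\mathbb Z^2\to\mathbb R$ be supported in $|v|\le2R_0$. Let $\Theta_0\subset[0,\pi]$ be an interval of length $\pi/6$, and let $\Theta$ meet every open subinterval of $\Theta_0$ of length $3d/R_0$. If*

$$\sum_vf_v\,y_r^0(v\cdot\vec\theta)=0\qquad\text{for all }\theta\in\Theta,\ r\in[2,4],$$

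*then $f=0$.*

*Proof.* Split $\Theta_0$ into pieces of equal length $h\in[3d/R_0,6d/R_0]$, and choose $\theta_i\in\Theta$ in each. Put

$$F_m=\Big(h\sum_i\int_2^4|\hat f(r_m\vec\theta_i)|^2\,dr\Big)^{1/2}.$$

For $m\ne0$ we have $|r_m|\asymp|m|/d$. Thus (12) and (13) give $F_m^2\le C|m|\,\|f\|^2$ with an absolute constant.

The sector $\{r\vec\theta:2\le r\le4,\ \theta\in\Theta_0\}$ contains a disc of radius $3\sin\frac\pi{12}>\frac1{\sqrt2}$, hence a full period square of $\hat f$. By Parseval's identity, (12) and (13), $F_0^2\ge(\frac14-Cd)\|f\|^2$.

By (20), the hypothesis says that $\hat f(r\vec\theta_i)=-\sum_{m\ne0}(r/r_m)^2\hat f(r_m\vec\theta_i)$. Therefore

$$F_0\le Cd^2\sum_{m\ne0}|m|^{-3/2}\,\|f\|.$$

For small $d$, the two bounds on $F_0$ force $f=0$. ∎

**Theorem 8.** *Let $d\le d_0$ and $Ld\ge3I$. For all but finitely many offsets $\tau$, there is a set of $K\le CI^3/d$ angles such that every real symmetric $N\times N$ matrix equals $T_\rho$ for some real even filter $\rho$. Here $C$ is absolute. In particular, some filter satisfies $R(Au;\rho)=u$ for all $u$. For the same offsets, the conclusion also holds for every sufficiently large number of equispaced angles.*

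*Proof.* Call $\theta\in[0,\pi]$ *critical* for a pixel vertex $p$ if $p\cdot\vec\theta\in S$. If $\theta$ is critical for two vertices $p\ne q$, then $(p-q)\cdot\vec\theta\in d\mathbb Z$. This leaves finitely many angles, and each of them determines $\tau$. Exclude these offsets and $\tau=0$.

Then there are $O(I^3/d)$ critical angles, each belonging to a single vertex. Together with $\pi/2$, they cut $(0,\pi)$ into open intervals. Take any set of angles with at least five in each interval. Sufficiently many equispaced angles have this property.

Let $W$ be a real symmetric matrix with $\operatorname{tr}(WT_\rho)=0$ for all real even $\rho$. We must show that $W=0$.

*Passing to vertices.* Since $a_{(-r,\theta)}=\overline{a_{(r,\theta)}}$, we have $a_z^*Wa_z=0$ at all grid points. For fixed $\theta$, this expression is a trigonometric polynomial in $rd$ of degree at most $\sqrt2I/d<L/2$. It has $L$ zeros per period, so it vanishes for all real $r$ at each chosen angle.

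Let $\nabla$ map a function on the vertices to its mixed differences over the pixels. This map is surjective and annihilates constants. Put $y_z(p)=y_r(p\cdot\vec\theta)$. The derivative of $y_r$ jumps at $s\in S$ by

$$-4d^{-1}\sin^2(\pi rd)\,e(rs).\tag{21}$$

Integrating $\partial_1\partial_2\,y_r(x\cdot\vec\theta)$ over each pixel therefore gives

$$\nabla y_z=-4d^{-2}\sin^2(\pi rd)\cos\theta\sin\theta\;a_z .$$

Put $\tilde W=\nabla^TW\nabla$ and $\Phi(r,\theta)=y_z^*\tilde Wy_z$. Then $\Phi$ vanishes at all chosen angles. On each interval, $y_z$ is an affine function of $\vec\theta$, so $\Phi$ is a trigonometric polynomial of degree at most two in $\theta$. It has five zeros there. Hence $\Phi$ vanishes for all $r$ and all $\theta\in[0,\pi]$.

*Isolating one vertex.* Suppose $W\ne0$, so that $\tilde W\ne0$. Among the vertices with a nonzero row, choose $p$ with maximal norm $R_0$. The matrix $\tilde W$ is symmetric and its rows sum to zero. It thus has at least two nonzero rows, which gives $R_0\ge\frac12$.

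Choose an interval $\Theta_0\subset[0,\pi]$ of length $\pi/6$ such that $\vec\theta\perp p$ at one endpoint. On it, $|\partial_\theta(p\cdot\vec\theta)|\ge R_0/2$. Consequently, the critical angles of $p$ in the interior of $\Theta_0$ form a set $\Theta$ as in Lemma 7.

Let $\theta\in\Theta$, $s=p\cdot\vec\theta$ and $r\in[2,4]$. At this angle only the $p$-entry of $\partial_\theta y_z$ jumps. By (21), the jump is a nonzero real multiple of $e(rs)$. Since $\partial_\theta\Phi$ has no jump,

$$\operatorname{Re}\sum_q\tilde W_{pq}\,e(-rs)\,y_r(q\cdot\vec\theta)=0.$$

Now $e(-rs)\,y_r(s+t)=y_r^0(t)$ and $\overline{y_r^0(t)}=y_r^0(-t)$. Extending $\tilde W$ by zero, we obtain

$$\sum_vf_v\,y_r^0(v\cdot\vec\theta)=0,\qquad f_v=\tilde W_{p,p+v}+\tilde W_{p,p-v}.$$

By the choice of $p$, the function $f$ is supported in $|v|\le2R_0$. Lemma 7 gives $f=0$.

Choose $v$ with $\tilde W_{p,p+v}\ne0$. Since $f=0$, we have $v\ne0$ and $\tilde W_{p,p-v}\ne0$. By symmetry, both $p+v$ and $p-v$ have nonzero rows. But $|p+v|^2+|p-v|^2>2R_0^2$, which contradicts the choice of $p$. ∎

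**Remark 3.** Each angle contributes a space of matrices of dimension $O(I/d)$. Representing all symmetric matrices thus requires $K\ge c\,dI^3$. For fixed $d$, the order $I^3$ is optimal for this purpose. We do not claim that it is optimal for the identity alone.

**Corollary 9.** *Let Assumption 1 hold with $d\le d_0$ and $Ld\ge3I$. For all but countably many $\tau$, there are numbers $K(I)$ of equispaced angles such that*

$$\lim_{I\to\infty}\lim_{\varepsilon\to0}E_I=0<E(0)=\lim_{\varepsilon\to0}\lim_{I\to\infty}E_I.$$

*Exact filters exist for every $I$, and the noise amplification of any such sequence tends to infinity.*

*Proof.* Choose $K(I)\ge I^2$ large enough for Theorem 8. An exact filter in (3) shows that $E_I\to0$ as $\varepsilon\to0$. Theorems 3(b) and 5 give the other limit. Theorem 3(c), applied along subsequences, gives the last claim. ∎

## 6 Conclusions & Outlook

For stationary pixel images, the gap between the two learned methods of [1] cannot be closed by better training, by stable angle-dependent filters, or by more equispaced angles. Detector aliasing acts on the filter as a noise source, and a finer detector reduces the resulting error at exactly the fourth order. For fine, generically offset detectors and enough angles, the learned FBP does converge at each fixed resolution as the noise vanishes, but not uniformly in the resolution.

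Several questions remain. For $K$ proportional to $I$, we obtain a lower bound but not the exact limit, and we do not know whether unstable filters can break the floor on exactly noise-free data. Theorem 8 does not cover $d=1$ or symmetric detectors. Finally, the ellipse images of [1] are not stationary, so Theorem 3 does not predict the numerical values reported there. That would require a version of Lemma 2 for power spectra that depend on position.
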